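\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{mechanism}{Mechanism}

\title{A Short Proof of a Corrected Incentive Bound\\ for Large Scale Network Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Large-Scale VCG Mechanism of Zhang and Vasal sells network resources at their shadow prices. Their main theorem bounds the gain from misreporting among $I$ agents by an explicit multiple of $1/I^2$. That theorem is false as printed, and we give a short proof of a corrected form. We keep their bounds on the derivatives of the utility and influence functions, take these functions to be $C^2$, and require every type to be reported both before and after the misreport. When the capacity is a network-wide total and influence is linear, we obtain the claimed bound with a smaller constant. Convex influence preserves this rate but adds a curvature term. When the capacity is per capita, as in the printed mechanism, the worst-case order is $1/I$. The quadratic rate then returns if the agent's utility is strongly concave and only that utility is misreported. The proof compares two optimal solutions directly. It needs no implicit function theorem, inverse Jacobian or matrix mean inequality, and it allows zero allocations.
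\end{abstract}

\section{Introduction}

\subsection{Motivations}
Network utility maximization (NUM) divides scarce resources among agents so that their total utility is as large as possible. Its dual variables are natural prices for the resources. An agent who cannot affect these prices has no reason to lie. In a finite network, however, each report moves them slightly, and a designer needs to know how much an agent can earn from this.

Zhang and Vasal \cite[Theorem~1]{ZV} state that the gain is at most an explicit quantity $\epsilon_0$ of order $1/I^2$, recalled in \eqref{claim} below. Their argument applies the implicit function theorem to the Karush--Kuhn--Tucker (KKT) system, inverts a block Jacobian, and estimates the result by a matrix harmonic--arithmetic mean inequality.

Our aim is a simpler proof. \emph{The theorem cannot be proved at its full printed strength, because it has counterexamples.} We therefore prove the stated inequality under additional conditions, show that none of these can simply be dropped, and give replacement bounds for nonlinear influence and for per-capita capacity.

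\subsection{Solution Approach}
We compare the optimal solutions before and after the misreport. At fixed prices a lie is useless, so the gain is at most the price change times the agent's net consumption. The price change is small because smooth utilities force some whole group of agents to respond to it, while the total response only has to offset one agent's change in demand.

\subsection{Contributions}
Our upper bounds assume $C^2$ data with the derivative bounds of \cite{ZV}, and that every type is reported before and after the misreport. Rates in $I$ treat the smallest reported share $\rho$ as fixed.
\begin{itemize}
\item \textit{Total Capacity.} With linear influence, the gain is at most $\rho^2\epsilon_0$. With convex influence it is still $\mathcal O(1/I^2)$, with a curvature term in the constant (Theorem~\ref{T1}).
\item \textit{Per-Capita Capacity.} The same proof gives $\mathcal O(1/I)$. It gives $\mathcal O(1/I^2)$ for an agent with strongly concave utility who misreports only that utility (Theorem~\ref{T2}).
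\item \textit{Necessity of the Corrections.} One-resource examples refute the printed bound under both capacity conventions and show that the per-capita order $1/I$ is attained (Propositions~\ref{P1}--\ref{P3}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:bounds} states the bounds, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:concl} concludes. The two appendices prove the bounds.

\section{Literature Review}\label{sec:lit}
Roberts and Postlewaite \cite{RP} studied when the gain from manipulating competitive prices vanishes in large economies. Azevedo and Budish \cite{AB} introduced strategy-proofness in the large, the starting point of \cite{ZV}. In distributed optimization, dual pricing is known to be manipulable with finitely many agents \cite{TFL,GZS}. Li and Zhang \cite{LZ} give conditions under which uniform pricing of dynamic agents is approximately incentive compatible.

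The closest work in method is that of Watt \cite{Watt}, who derives price impacts of order $1/I$, and hence incentive guarantees, from strong monotonicity of demand. Our Lemma~\ref{L1} follows that principle. We obtain the required monotonicity, with explicit constants and with zero allocations allowed, from the co-coercivity inequality of Baillon and Haddad \cite{BH}, whose standard proof for $C^2$ functions we include. Splitting the gain into a benefit from moving prices and a loss from distorting one's own bundle is also an established idea; see Nguyen \cite[Section~3.2]{Nguyen} for a recent use. What we add is the application of these ideas to the mechanism of \cite{ZV}, the resulting constants, and the counterexamples. The only optimization result we take for granted is the KKT theorem for concave programs with linear constraints.

\section{System Model and Problem Formulation}\label{sec:model}

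\subsection{System Model}
There are $I$ agents, $N$ resources with capacities $C=(C_n)$, $C_n>0$, and a finite type set $\mathcal T\times\mathcal Z$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

A type $t=(\theta,\zeta)$ has an increasing, strictly concave utility $U_t=U(\theta,\cdot)$ on $\mathbb R_+^N$. When it receives $x$, it uses up the capacity $f_t(x)=(f_{\zeta,n}(x_n))_n$, called its \emph{influence}, which the designer can observe. Each $f_{\zeta,n}$ is increasing and convex, with $f_{\zeta,n}(0)=0$.

\begin{assumption}[Regularity]\label{A1}
The utility and influence functions are $C^2$. We have $f'_{\zeta,n}\ge L_f>0$, and the eigenvalues of $-\nabla^2U(\theta,\cdot)$ are at most $L_\theta$.
\end{assumption}

These are Assumptions 3 and 4 of \cite{ZV}, together with the differentiability that its implicit function argument requires.

\subsection{The Large-Scale VCG Mechanism}
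\begin{mechanism}[\cite{ZV}]
Let $m_t$ agents report type $t$. The designer solves
\begin{equation}\label{NUM}
\max_{z\ge0}\ \sum_t m_tU_t(z_t)\quad\text{s.t.}\quad\sum_t m_tf_t(z_t)\le K,
\end{equation}
obtaining an allocation $z$ and a multiplier $p$. An agent of true type $r$ who reports $s$ receives $z_s$ and pays $p\cdot(f_r(z_s)-b)$, where $b=\beta C$ and $\beta\in[0,1]$. Its payoff is its utility minus its payment.
\end{mechanism}

Two values of $K$ occur in \cite{ZV}.
\begin{itemize}
\item \textit{Total capacity}, $K=C$, is the constraint of the NUM Problem \cite[(1)--(2)]{ZV}.
\item \textit{Per-capita capacity}, $K=IC$, is the constraint printed in the mechanism \cite[(9)]{ZV}, which uses the shares $m_t/I$. Dividing both the objective and the constraint of \eqref{NUM} by $I$ leaves $p$ unchanged.
\end{itemize}
The two are treated as equivalent in \cite{ZV}, but they lead to different rates. We handle both.

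\subsection{Problem Formulation}
Fix an agent of true type $r$, a misreport $s\neq r$, and the reports of the other agents, which need not be truthful. Unprimed symbols refer to the profile in which the agent reports $r$, and primed symbols to the one in which it reports $s$. Let $G$ be its payoff in the second profile minus its payoff in the first. Put
\[
m=\min_t m_t,\qquad \rho=m/I .
\]

\begin{assumption}[Positive Shares]\label{A2}
Every type is reported in both profiles: $m_t\ge1$ and $m'_t\ge1$ for all $t$.
\end{assumption}

Theorem~1 of \cite{ZV} asserts that
\begin{equation}\label{claim}
G\le\epsilon_0\triangleq\frac{2}{I^2}\,
\frac{|\mathcal Z|\,\big(\sum_{\theta}L_\theta\big)\,\|C\|^2}{L_f^2\,\rho^4}.
\end{equation}
There, the positivity assumption and $\rho$ refer to the true shares, and the other reports are arbitrary. Proposition~\ref{P3} shows why we must use reported shares instead. The two meanings of $\rho$ agree when the other agents are truthful.

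\section{Convergence of the Incentive to Misreport}\label{sec:bounds}

\subsection{Stability of the Shadow Prices}
We measure each bundle by its influence. By Assumption~\ref{A1}, $f_t$ is a bijection of $\mathbb R_+^N$ with a $C^2$ inverse, so we may set
\[
y_t=f_t(z_t),\qquad u_t=U_t\circ f_t^{-1}.
\]
Let $B=\{y:0\le y\le 2C/\rho\}$, and define
\[
\Lambda=\frac{\max_\theta L_\theta+\kappa}{L_f^2},\qquad
\kappa=\max\ \partial_nU_t(x)\,\frac{f''_{\zeta,n}(x_n)}{f'_{\zeta,n}(x_n)},
\]
where the last maximum is over all $t=(\theta,\zeta)$, all $n$, and all $x\in f_t^{-1}(B)$. It is finite by compactness. For fixed $\rho$ the constant $\Lambda$ does not depend on $I$, and $\kappa=0$ when influence is linear.

\begin{lemma}\label{L1}
Under Assumptions~\ref{A1} and~\ref{A2}, with either value of $K$, all $y_t$ and $y'_t$ lie in the box $[0,2K/m]\subseteq B$, and
\[
\|p-p'\|\le\frac{\Lambda}{m}\,\|y'_r-y'_s\| .
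\]
\end{lemma}

The proof is in Appendix~\ref{app:L1}.

\subsection{Total Capacity}
\begin{theorem}\label{T1}
Let $K=C$. Under Assumptions~\ref{A1} and~\ref{A2}, for every $\beta\in[0,1]$,
\[
G\le\frac{2\Lambda\|C\|^2}{I^2\rho^2}.
\]
In particular, if the influence functions are linear, then $G\le\rho^2\epsilon_0$, so \eqref{claim} holds.
\end{theorem}

Both coordinates of the type may be misreported here, and the slopes of the influence functions may vary with $\zeta$ and $n$.

\subsection{Per-Capita Capacity}
\begin{theorem}\label{T2}
Let $K=IC$. Under Assumptions~\ref{A1} and~\ref{A2}, for every $\beta\in[0,1]$,
\begin{equation}\label{linear}
G\le\frac{4\Lambda\|C\|^2}{I\rho^3}.
\end{equation}
If also $f_s=f_r$, and the eigenvalues of $-\nabla^2u_r$ on $B$ are at least $\mu>0$, then
\begin{equation}\label{quadratic}
G\le\frac{2\Lambda^2\|C\|^2}{\mu I^2\rho^4}.
\end{equation}
\end{theorem}

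The condition $f_s=f_r$ holds when only $\theta$ is misreported. A suitable $\mu$ exists whenever $\nabla^2U_r$ is everywhere negative definite, by \eqref{hess} below and compactness. Appendix~\ref{app:T} proves the two theorems together.

\section{Necessity of the Corrections}\label{sec:examples}
Two steps in \cite[Appendix~B]{ZV} explain the differences from \eqref{claim}. The mean inequality is applied to a sum over types, yet the result is divided by the number of agents. Also, the Jacobian omits the second derivatives of the influence functions. The following examples show that the statement itself fails. Each has $N=1$ and satisfies Assumption~\ref{A1}.

\begin{proposition}\label{P1}
For every $\beta\in[0,1]$, each of the following occurs with Assumption~\ref{A2} satisfied and all other agents truthful.
\begin{itemize}
\item[(a)] With per-capita capacity, linear influence, and fixed utilities, shares and $C$, some misreport has $G\ge1/(7I)$ for every $I\ge8$ divisible by $4$. Hence \eqref{claim} fails for large $I$.
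\item[(b)] With total capacity and nonlinear influence, some misreport has $G>\epsilon_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\mathcal T=\mathcal Z=\{1,2\}$, with $I/4\ge2$ agents of each type, and $K=3I$. For an integer $k\ge1$, let
\begin{align*}
U(\theta,x)&=\theta k\log(1+x/k),\\
f_\zeta(x)&=\zeta\big[(1+x/k)^k-1\big].
\end{align*}
Then $L_f=1$, $L_\theta=\theta/k$, and $u_t(y)=\theta\log(1+y/\zeta)$. At a price $p<1/2$, type $t$ demands $y_t=\theta/p-\zeta>0$. The truthful profile therefore clears at $p=1/3$.

At any such price, types $(1,1)$ and $(2,2)$ receive the same $z$, given by $(1+z/k)^k=1/p$. An agent who swaps one of these reports for the other thus receives its own best bundle at the new price $p'$. That bundle is at least as good as $y_r$ at price $p'$, so
\[
G\ge(p-p')(y_r-b).
\]
If $b\le3$, take $r=(2,2)$ and $s=(1,1)$. Then $y_r=4$ and $p'=(3I-2)/(9I-2)$. If $b>3$, take $r=(1,1)$ and $s=(2,2)$. Then $y_r=2$ and $p'=(3I+2)/(9I+2)$. In both cases $p'<1/2$ and
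\[
G\ge\frac{4}{27I+6}\ge\frac1{7I},
\qquad\text{while}\qquad
\epsilon_0=\frac{3072\,C^2}{kI^2}.
\]
For (a), take $C=3$ and $k=1$. For (b), take $I=8$, $C=24$ and $k$ large.
\end{proof}

Part (a) shows that the order in \eqref{linear} is sharp and that \eqref{quadratic} needs $f_s=f_r$. The dependence on $\mu$ cannot be removed either.

\begin{proposition}\label{P2}
Take per-capita capacity, $|\mathcal Z|=1$, $f(x)=x$ and $\beta=0$. For every even $I\ge4$ there are utilities for which Assumption~\ref{A2} holds, the other agents are truthful, $\epsilon_0=256/I^2$, and $G\ge1/I$.
\end{proposition}

\begin{proof}
Let $C=2$, with $I/2$ agents of each of two types $r,s$. Choose increasing $C^2$ utilities with $-1\le U''<0$ such that
\[
U'_s(1+v)=U'_r(3+v)=1-v\quad(0\le v\le\tfrac12),
\]
and $U'_r\le1+1/(2I)$ on $[1,3]$. This is possible because each $|U''|$ can have an arbitrarily small integral outside the interval where it is prescribed.

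The truthful outcome is $p=1$, $z_r=3$, $z_s=1$. With $q=2/I$, the misreport gives $p'=1-q$, $z'_r=3+q$, $z'_s=1+q$. Thus
\[
G=q(1+q)-\int_{1+q}^{3}\big(U'_r(x)-1\big)\,dx\ge\frac1I .
\]
The value of $\epsilon_0$ follows from $L_\theta=L_f=1$ and $\rho=1/2$.
\end{proof}

\begin{proposition}\label{P3}
Without Assumption~\ref{A2}, under either capacity convention, $G$ can be arbitrarily large while $I$, $C$, $L_\theta$, $L_f$ and the positive true shares stay fixed. This occurs with linear influence and $\beta=0$.
\end{proposition}

\begin{proof}
Take two equally common types with $f(x)=x$, $U_s(x)=\log(1+x)$ and $U_r(x)=Mx+\log(1+x)$, where $M\ge1$. Then $L_\theta=L_f=1$. Let all other agents report $s$.

By reporting $r$, the agent receives all of $K$ at the price $M+1/(1+K)$, for a payoff of at most $\log(1+K)$. By reporting $s$, it receives $K/I$ at a price below $1$, for a payoff of at least $(M-1)K/I$. Now let $M\to\infty$.
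\end{proof}

\section{Conclusion}\label{sec:concl}
For smooth data and report profiles containing every type, one price estimate controls the gain from misreporting in the static Large-Scale VCG Mechanism. With total capacity it gives a quadratic rate, and for linear influence it improves the constant of \cite{ZV}. With per-capita capacity it gives the sharp order $1/I$, and a quadratic rate for utility-only misreports under strong concavity. We have not treated the dynamic mechanism of \cite{ZV}.

\appendices

\section{Proof of Lemma~\ref{L1}}\label{app:L1}
Differentiating $U_t=u_t\circ f_t$ twice gives, with $D=\operatorname{diag}(1/f'_{\zeta,n})$,
\begin{equation}\label{hess}
-\nabla^2u_t=D\Big[-\nabla^2U_t+\operatorname{diag}\Big(\partial_nU_t\,\frac{f''_{\zeta,n}}{f'_{\zeta,n}}\Big)\Big]D .
\end{equation}
So $u_t$ is concave, and on $B$ the eigenvalues of $-\nabla^2u_t$ lie in $[0,\Lambda]$.

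In the variables $y_t$, problem \eqref{NUM} is a concave program with linear constraints. The capacity constraints bind because utilities are strictly increasing. The KKT conditions are therefore
\begin{equation}\label{KKT}
y_t\in\arg\max_{y\ge0}\,[u_t(y)-p\cdot y],\qquad \sum_t m_ty_t=K,
\end{equation}
and likewise with primes. Since $m'_t\ge\max(1,m_t-1)\ge m/2$, all $y_t$ and $y'_t$ lie in $[0,2K/m]$. This box is inside $B$ because $K\le IC$.

Write $g_t=\nabla u_t(y_t)$ and $g'_t=\nabla u_t(y'_t)$. By \eqref{KKT}, $g_t\le p$, with equality in each coordinate where $y_t$ is positive. Every resource is used by some type, so
\begin{equation}\label{max}
p_n=\max_t g_{t,n},\qquad g_t\cdot y_t=p\cdot y_t,
\end{equation}
and likewise with primes.

We have $g_t-g'_t=H(y'_t-y_t)$, where $H$ is the average of $-\nabla^2u_t$ over the segment from $y_t$ to $y'_t$. This matrix is symmetric with eigenvalues in $[0,\Lambda]$, so $\|Hv\|^2\le\Lambda\,v\cdot Hv$ for all $v$. Hence
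\begin{align}
\|g_t-g'_t\|^2&\le\Lambda\,(g_t-g'_t)\cdot(y'_t-y_t)\nonumber\\
&\le\Lambda\,(p-p')\cdot(y'_t-y_t).\label{coco}
\end{align}
The second line follows by expanding the product: $g_t\cdot y'_t\le p\cdot y'_t$ and $g'_t\cdot y_t\le p'\cdot y_t$, while the other two terms are given exactly by \eqref{max}.

By \eqref{max}, $|p_n-p'_n|\le\max_t|g_{t,n}-g'_{t,n}|$. Using this, then \eqref{coco}, we obtain
\begin{align*}
m\|p-p'\|^2&\le\sum_t m_t\|g_t-g'_t\|^2\\
&\le\Lambda\,(p-p')\cdot\sum_t m_t(y'_t-y_t)\\
&=\Lambda\,(p-p')\cdot(y'_r-y'_s).
\end{align*}
The equality holds because $\sum_t m_ty_t=K$, while $\sum_t m_ty'_t=K+y'_r-y'_s$ since one report has moved from $r$ to $s$. The Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

\section{Proof of Theorems~\ref{T1} and~\ref{T2}}\label{app:T}
Let $w=f_r(z'_s)$ be the agent's actual influence after the misreport. By \eqref{KKT} for the primed profile,
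\[
\ell\triangleq[u_r(y'_r)-p'\cdot y'_r]-[u_r(w)-p'\cdot w]\ge0 .
\]
The payoff from misreporting equals $u_r(y'_r)-p'\cdot(y'_r-b)-\ell$. By \eqref{KKT}, the truthful payoff is at least $u_r(y'_r)-p\cdot(y'_r-b)$. Subtracting and applying Lemma~\ref{L1}, with $d=\|y'_r-y'_s\|$, gives
\begin{equation}\label{master}
G\le(p-p')\cdot(y'_r-b)-\ell\le\frac{\Lambda d}{I\rho}\,\|y'_r-b\|-\ell .
\end{equation}

\textit{Total capacity.} Lemma~\ref{L1} gives $d\le2\|C\|/(I\rho)$. Both $y'_r$ and $b$ lie in $[0,C]$, so $\|y'_r-b\|\le\|C\|$. Then \eqref{master} gives the bound of Theorem~\ref{T1}. For linear influence, $\Lambda=\max_\theta L_\theta/L_f^2$, so this bound is at most $\rho^2\epsilon_0$.

\textit{Per-capita capacity.} The points $y'_r$, $y'_s$ and $b$ lie in $B$, which has diameter $2\|C\|/\rho$. So \eqref{master} gives \eqref{linear}. If $f_s=f_r$, then $w=y'_s$. Since $y'_r$ maximizes $u_r(y)-p'\cdot y$, strong concavity on $B$ gives $\ell\ge\mu d^2/2$. With $a=2\Lambda\|C\|/(I\rho^2)$, we conclude that
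\[
G\le ad-\frac{\mu d^2}{2}\le\frac{a^2}{2\mu},
\]
which is \eqref{quadratic}. \hfill$\square$

\end{document}
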